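# Limits of Stepsize Adaptation for Non-Hierarchical Clock Synchronization in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Klein and Wang analyzed clock synchronization by random pairwise exchanges with a fixed stepsize, and suggested adapting the stepsize. This paper determines how much adaptation can gain. We assume a connected $N$-node network with symmetric exchange probabilities and perfect estimates. The stepsize may be any real function of all clocks, the whole past and the active link, but may not depend on which endpoint updates. We find the exact optimal mean-square convergence rate from distinct initial drifts. On vertex-transitive networks it is the reciprocal of the average effective resistance. It never exceeds $N-1$ times the best one-step guarantee for a fixed stepsize. This factor is sharp for every even $N\ge4$, even if the stepsize is chosen before the link is known. Under that extra restriction, only a constant factor can be gained on rings, tori and grids of fixed dimension, from almost every initial state.

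**Index Terms:** synchronization, consensus clock, adaptive stepsize, effective resistance, lower bounds

## I. Introduction

Sensor nodes can agree on a common clock without building a tree. In the scheme of Brown, Klein and Wang [1], [2], a random sender measures its drift or offset relative to a receiver and corrects its own clock by $\mu$ times the measurement. This is an asymmetric gossip algorithm [3]. The analysis in [1] identifies the fixed stepsizes for which the expected squared disagreement decreases at every exchange. It also derives a state-dependent stepsize $\mu_{\rm opt}$ that maximizes the decrease in one exchange, and suggests adapting the stepsize over time. This leaves open what a rule could achieve by accepting large temporary losses.

Several methods for accelerating gossip are known. One can optimize the exchange probabilities [4], choose them from effective resistances [5], optimize fixed weights [6], or add momentum variables [7]. Stepsizes alone can also be powerful. In synchronous averaging, Chebyshev stepsizes replace the condition number by its square root [8]. Long steps accelerate gradient descent [9], and lower bounds for predetermined schedules in that setting are given in [10].

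The closest earlier work is that of Narayanan [11]. He accelerates two-sided gossip across a sparse cut by occasional steps of size proportional to $N$, and proves a lower bound for convex updates. We know of no earlier lower bound of the kind given here, which covers stepsizes that are both unbounded and state-dependent.

This paper solves the optimal adaptation problem on symmetric networks for rules that favor neither endpoint of a link. The obstacle to acceleration is that a fair coin decides which endpoint moves, so every correction injects noise proportional to its size. Treating such noise through a Riccati equation is classical [12]. Here the equation reduces to an eigenvalue problem for resistor networks, which we bound through a sharp weighted Poincaré inequality. A separate, non-quadratic potential gives a stronger limit on lattices when the stepsize is chosen before the link is drawn.

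Section II gives the model and Section III the results. Section IV evaluates them on examples, and Section V concludes. The proofs are in the Appendices.

*Notation:* $e_i$ is the $i$th unit vector, $\mathbf 1$ is the all-ones vector, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. The pseudoinverse of $A$ is $A^+$, and $\|\cdot\|$ is the Euclidean norm. A sum $\sum_{i\sim j}$ counts each link once.

## II. System Model

There are $N\ge3$ nodes. In each timeslot, independently, the ordered pair $(i,j)$ is drawn with probability $p_{ij}$, where $p_{ii}=0$ and $\sum_{i,j}p_{ij}=1$. **Throughout, $p_{ij}=p_{ji}$, the links with $p_{ij}>0$ form a connected graph, and estimates are perfect.**

Let $x[k]\in\mathbb R^N$ hold the drifts. Offsets are treated identically. Only the sender $i$ updates:
$$x_i[k+1]=x_i[k]+\mu[k]\,(x_j[k]-x_i[k]).$$
As in [1], disagreement is measured by
$$\|\beta[k]\|^2=\sum_{i<j}(x_i[k]-x_j[k])^2=N\,x[k]^\top\Pi x[k].$$
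Define
$$L=\sum_{i\sim j}p_{ij}(e_i-e_j)(e_i-e_j)^\top,\qquad R_{ij}=(e_i-e_j)^\top L^+(e_i-e_j).$$
Thus $R_{ij}$ is the effective resistance for conductances $p_{ij}$. Let $\lambda$ be the least positive eigenvalue of $L$. Since $\operatorname{tr}L=1$, we have $\lambda\le1/(N-1)$.

### A. Stepsize Rules

A *link rule* chooses $\mu[k]\in\mathbb R$ from the network, the initial state, all earlier pairs, independent randomness, and the current **unordered** pair $\{i,j\}$. A *common rule* is a link rule that does not use the current pair.

Common rules include all predetermined or random schedules, as well as $\mu_{\rm opt}$. Link rules also include symmetric link-dependent stepsizes and all corrections $f(x_j-x_i)$ with $f$ odd.

The *rate* of a rule from a given initial state is
$$\rho=1-\limsup_{k\to\infty}\big(\mathrm E\|\beta[k]\|^2\big)^{1/k}.$$

### B. The Fixed-Stepsize Benchmark

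Condition on the past, the link $\{i,j\}$ and the stepsize, and put $\delta=\mu(x_j-x_i)$. The next state $x'$ is $x+\delta e_i$ or $x-\delta e_j$ with equal probability. For any symmetric matrix $W$,
$$\mathrm E\,x'^\top Wx'-x^\top Wx=\delta\,(e_i-e_j)^\top Wx+\tfrac12\delta^2(W_{ii}+W_{jj}).\tag{1}$$
The link has probability $2p_{ij}$. For a common stepsize, the expected change of $x^\top\Pi x$ is therefore
$$-2\mu\Big(1-\frac{N-1}{N}\mu\Big)x^\top Lx .$$
Hence $\mu_{\rm opt}=N/(2(N-1))$ on every symmetric network. The best one-step guarantee is contraction by $1-\gamma_0$, where
$$\gamma_0=\frac{N\lambda}{2(N-1)}.$$

No fixed stepsize has a worst-case rate above $4\gamma_0$. Indeed, mean-square convergence requires $0<\mu<N/(N-1)$, and a $\lambda$-eigencomponent of $\mathrm E\,x[k]$ decays as $(1-\mu\lambda)^k$.

## III. Limits of Stepsize Adaptation

### A. Link Rules

For a positive vector $v\in\mathbb R^N$, define
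$$L_v=\sum_{i\sim j}\frac{p_{ij}}{v_i+v_j}(e_i-e_j)(e_i-e_j)^\top,\qquad T(v)_i=(L_v^+)_{ii}.$$
Appendix A shows that there is exactly one $\gamma>0$ for which
$$T(w)=w/\gamma\tag{2}$$
has a positive solution $w$. Put $W=\gamma L_w^+$ and $V[k]=x[k]^\top Wx[k]$. The matrix $W$ is positive semidefinite with kernel spanned by $\mathbf 1$. So $V[k]$ and $\|\beta[k]\|^2$ agree up to factors that depend only on the network.

**Theorem 1 (Exact Optimal Rate).** *For every link rule, every initial state and every $k$,*
$$\mathrm E\,V[k]\ge(1-\gamma)^kV[0].$$
*If the initial drifts are distinct, some link rule satisfies $\mathrm E\,V[k]\le2(1-\gamma)^kV[0]$ for all $k$. The largest rate from such a state is therefore exactly $\gamma$.*

The proof is in Appendix B. The bound also applies at finite times. If $x[0]$ is a top eigenvector of $W$, it gives $\mathrm E\|\beta[k]\|^2\ge(1-\gamma)^k\|\beta[0]\|^2$ for all $k$.

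Call the network *vertex-transitive* if the permutations preserving $(p_{ij})$ act transitively on the nodes. Let $R_{\max}=\max_{i,j}R_{ij}$.

**Theorem 2 (Size of the Optimal Rate).**

*(a) $\gamma_0\le\gamma\le N\lambda/2=(N-1)\gamma_0$.*

*(b) $R_{\max}/(18\ln N)\le1/\gamma\le2R_{\max}$.*

*(c) On a vertex-transitive network,*
$$\frac1\gamma=\frac2N\operatorname{tr}L^+=\frac1{N^2}\sum_{i,j}R_{ij}.$$

The proof is in Appendix C. For equiprobable pairs, $L=\Pi/(N-1)$, and (c) gives $\gamma=\gamma_0$. On that network no link rule improves on the constant stepsize found in [1].

### B. Common Rules

The factor $N-1$ can be approached without knowing the current link.

**Theorem 3 (Sharpness).** *For every even $N\ge4$ and every $\alpha\in(0,1)$, there are a symmetric connected network and a common rule such that, from every initial state,*
$$\rho\ge(1-\alpha)(N-1)\gamma_0 .$$

The proof, in Appendix D, borrows Narayanan's long step across a bottleneck [11]. When the slow eigenvectors vary gradually, common rules are much weaker. Let $r_i=\sum_jp_{ij}$.

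**Theorem 4 (Limit for Common Rules).** *Suppose $1/2\le Nr_i\le2$ for all $i$, and let $\kappa\ge2$. Let the columns of a matrix $Z$ be eigenvectors of $L$ with eigenvalues in $[\lambda,4\lambda]$. Suppose its rows satisfy*
$$\|z_i\|\ge1\ \text{ at every node},\qquad \|z_i-z_j\|^2\le\kappa N\lambda\ \text{ on every link}.$$
*Then, from every state with $Z^\top x[0]\ne0$, every common rule has*
$$\rho\le C\,(\kappa\ln\kappa)\,\gamma_0,$$
*where $C$ is an absolute constant.*

The proof is in Appendix E. Section IV verifies the hypotheses with bounded $\kappa$ for rings, tori, grids of fixed dimension and bounded-degree vertex-transitive graphs, all with equiprobable links.

### C. Discussion

The rules in Theorems 1 and 3 use global information, as the general formula for $\mu_{\rm opt}$ does. Their role is to show that the limits are sharp.

The requirement that neither endpoint be favored cannot be dropped. Root a spanning tree of the ring. Use $\mu=1$ when a child contacts its parent and $\mu=0$ otherwise. The range of the drifts never grows, and the time to exact agreement is at most a sum of $N-1$ geometric waiting times with parameter $1/(2N)$. This hierarchical scheme has rate at least $1/(2N)$. The best link rule has rate $3/(N^2-1)$, even with full knowledge of every clock. Rules based on a sender's private counter can also distinguish the endpoints, and are not covered here.

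## IV. Numerical Results

The values below are calculated from the theorems, without simulation.

### A. Lattices with Equiprobable Links

On a vertex-transitive graph of degree $d$, take for $Z$ an orthonormal basis of the $\lambda$-eigenspace. Its rows have equal length, so we rescale them to length one. Then $\sum_jp_{ij}\|z_i-z_j\|^2=2\lambda$, and $\kappa=2d$ is admissible. If the graph is also edge-transitive, all terms are equal and $\kappa=2$. This covers rings, equal-sided tori and hypercubes.

On the grid $\{1,\dots,n\}^d$ with $n\ge3$, the degrees lie in $[d,2d]$. Give a node with first coordinate $m$ the row $2(\cos\theta,\cos2\theta)$, where $\theta=\pi(m-\frac12)/n$. If $p$ is the common value of $p_{ij}$ on links, the two eigenvalues are $\lambda=4p\sin^2(\pi/2n)$ and $4p\sin^2(\pi/n)\le4\lambda$. Moreover,
$$\|z_i\|^2\ge7/4,\qquad\|z_i-z_j\|^2\le20\pi^2/n^2,\qquad N\lambda\ge2/(dn^2).$$
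So $\kappa=100d$ is admissible.

The table lists time constants, that is, reciprocal rates, for almost every initial state.

| Network | $1/\gamma_0$ | Best common rule | Best link rule |
|---|---|---|---|
| Equiprobable pairs | $2(N-1)^2/N$ | $2(N-1)^2/N$ | $2(N-1)^2/N$ |
| Ring | $\sim N^3/\pi^2$ | $\Theta(N^3)$ | $(N^2-1)/3$ |
| Square torus | $\Theta(N^2)$ | $\Theta(N^2)$ | $\Theta(N\log N)$ |
| Cubic torus | $\Theta(N^{5/3})$ | $\Theta(N^{5/3})$ | $\Theta(N)$ |

### B. Partitioned Network with a Gateway

The second example in [1] has cliques of five and six nodes sharing one node, with $p_{ij}=1/50$ on links. Here $\lambda=1/50$ and $1/\gamma_0=90$.

Let $v$ equal $c$ at the gateway, $a$ on the rest of the smaller clique, and $b$ on the rest of the larger one. Put $t=(4a+5b+9c)/100$. Inverting $L_v$ with the gateway grounded shows that the corresponding entries of $T(v)/50$ are
$$t,\qquad t+\frac{a+c}{20}+\frac{3a(a+c)}{4(3a+2c)},\qquad t+\frac{8b(b+c)}{5(7b+5c)}.$$
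At $(a,b,c)=(1,\,0.52,\,0.205)$, inequality (4) below gives $20.4<1/\gamma<20.7$. Optimal adaptation therefore improves the guarantee by a factor of about $4.4$.

## V. Conclusions and Extensions

On symmetric networks, the optimal rate of a link rule is given by (2) and is governed by effective resistance. It exceeds the fixed-stepsize guarantee by a factor of at most $N-1$. Common rules approach this factor across a bottleneck, but gain only a constant on the lattices considered.

Three questions remain open here: the exact optimum for common rules on a general network, the effect of asymmetric exchange probabilities, and how closely a rule using only local information can approach $\gamma$.

## Appendix A: Properties of $T$

The existence and comparison arguments are standard in nonlinear Perron–Frobenius theory [13].

**Existence.** Thomson's principle [14] states that
$$T(v)_m=\min\Big\{\sum_{i\sim j}\frac{v_i+v_j}{p_{ij}}J_{ij}^2:\ \sum_{i\sim j}J_{ij}(e_i-e_j)=\Pi e_m\Big\}.\tag{3}$$
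Thus $T$ is order-preserving and homogeneous of degree one. It is continuous on positive vectors.

Every flow in (3) has divergence at least $1/N$ in absolute value at each node $i$. Cauchy–Schwarz gives $\sum_{j:\,j\sim i}J_{ij}^2/p_{ij}\ge1/(N^2r_i)\ge N^{-2}$. If $\sum_iv_i=1$, then also $v_i+v_j\le1$, so
$$N^{-2}\le T(v)_m\le L^+_{mm}.$$
Hence $v\mapsto T(v)/\sum_mT(v)_m$ maps the nonempty compact convex set
$$\Big\{v:\ \sum_iv_i=1,\ \ v_i\ge1/(N^2\operatorname{tr}L^+)\text{ for all }i\Big\}$$
into itself. Brouwer's theorem gives a solution of (2).

**Comparison.** For every positive $v$,
$$\min_i\frac{T(v)_i}{v_i}\le\frac1\gamma\le\max_i\frac{T(v)_i}{v_i}.\tag{4}$$
To see this, scale $v$ so that $v\le w$ with equality at some $i$. Then $T(v)_i\le T(w)_i=v_i/\gamma$. Scaling so that $v\ge w$ gives the other inequality. In particular, $\gamma$ is unique.

**A weighted Poincaré inequality.** *Let $K$ be the Laplacian of a connected $N$-node graph with conductances $c_{ij}$, and let $G=K^+$. For every $\phi\perp\mathbf 1$,*
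$$\sum_{i\sim j}c_{ij}(G_{ii}+G_{jj})(\phi_i-\phi_j)^2\ge\frac2N\|\phi\|^2.\tag{5}$$

*Proof.* Orient each link, and write $\nabla f=f_i-f_j$ and $\hat f=(f_i+f_j)/2$. Let $A$ be the left side of (5), and put
$$B=\sum_{i\sim j}c_{ij}G_{ij}(\nabla\phi)^2 .$$
Choose scaled eigenvectors $h_1,\dots,h_{N-1}$ of $K$ such that $\sum_ah_ah_a^\top=G$ and the gradients $\nabla h_a$ are orthonormal for the weights $c_{ij}$. Define
$$M_{ab}=\sum_{i\sim j}c_{ij}\,\nabla\phi\;\hat h_a\,\nabla h_b .$$
Since $\sum_a\hat h_a^2=(G_{ii}+G_{jj}+2G_{ij})/4$, Bessel's inequality gives
$$\|M-M^\top\|_F^2\le4\|M\|_F^2\le A+2B.\tag{6}$$

Let $\Phi=\operatorname{diag}(\phi)$ and $D=\Phi K-K\Phi$. The product rule $\nabla(\phi h)=\hat\phi\,\nabla h+\hat h\,\nabla\phi$ shows that $M_{ab}-M_{ba}=h_a^\top Dh_b$. Using $KG=GK=\Pi$,
$$\|M-M^\top\|_F^2=\operatorname{tr}(GDGD^\top)=2\operatorname{tr}(G\Phi K\Phi)-2\operatorname{tr}(\Pi\Phi\Pi\Phi).$$
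Because $\phi\perp\mathbf 1$, the last trace is $(1-2/N)\|\phi\|^2$. Also,
$$B=-\tfrac12\sum_{i,j}K_{ij}G_{ij}(\phi_i-\phi_j)^2=\operatorname{tr}(G\Phi K\Phi)-(1-1/N)\|\phi\|^2.$$
Therefore $\|M-M^\top\|_F^2=2B+2\|\phi\|^2/N$. Substituting in (6) proves (5). ∎

Now take $K=L_w$, for which $G_{ii}=w_i/\gamma$. The left side of (5) becomes $\phi^\top L\phi/\gamma$. Choosing $\phi$ to be a $\lambda$-eigenvector of $L$ yields
$$\gamma\le N\lambda/2\le3/4.\tag{7}$$

## Appendix B: Proof of Theorem 1

By (2), $W_{ii}=w_i$. Put $\delta^*_{ij}=-(e_i-e_j)^\top Wx/(w_i+w_j)$. Completing the square, the right side of (1) equals
$$-\frac{\big((e_i-e_j)^\top Wx\big)^2}{2(w_i+w_j)}+\frac{w_i+w_j}{2}\,(\delta-\delta^*_{ij})^2.\tag{8}$$
Averaged over the links with probabilities $2p_{ij}$, the first term becomes
$$-x^\top WL_wWx=-\gamma\,x^\top Wx.$$
The second term is nonnegative. Hence $\mathrm E\,V[k+1]\ge(1-\gamma)\mathrm E\,V[k]$ for every link rule, which proves the lower bound.

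If the current drifts are distinct, a choice of $\mu$ realizes any real $\delta$. Only finitely many values of $\delta$ make two drifts equal under either choice of sender. Avoid these values, and take $\delta$ so close to $\delta^*_{ij}$ that the second term of (8) is at most $2^{-k-1}(1-\gamma)^{k+1}V[0]$. This tolerance is positive by (7). The drifts then stay distinct, and
$$\frac{\mathrm E\,V[k+1]}{(1-\gamma)^{k+1}}\le\frac{\mathrm E\,V[k]}{(1-\gamma)^k}+2^{-k-1}V[0].$$
Summing proves the upper bound. ∎

## Appendix C: Proof of Theorem 2

The fixed stepsize $\mu_{\rm opt}$ is a link rule, so Theorem 1 gives $\gamma\ge\gamma_0$. Together with (7), this proves (a).

Next, $T(\mathbf 1)_i=2L^+_{ii}$. On a vertex-transitive network this does not depend on $i$, so (4) proves (c). In general, $\Pi e_i$ is the average of the vectors $e_i-e_j$ over $j$. Convexity gives $L^+_{ii}\le R_{\max}$, and (4) proves the upper bound in (b).

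For the lower bound, let $f$ be the electrical potential with values $0$ and $1$ at two nodes whose effective resistance is $R=R_{\max}$. Then $0\le f\le1$. Replacing $f$ by $1-f$ if necessary, assume that $f\le1/2$ on at least half of the nodes. For each link, let $I_{ij}$ be the interval between $f_i$ and $f_j$. The current through each level cut is $1/R$, so
$$\sum_{i\sim j:\ u\in I_{ij}}p_{ij}|I_{ij}|=1/R\quad\text{for almost every }u\in(0,1).\tag{9}$$

Put $\zeta=8\ln N$ and $v_i=\exp(\zeta f_i)$. Fix a node $m$ and define
$$h(u)=1_{\{f_m>u\}}-\frac{\#\{i:f_i>u\}}N,$$
$$y_i=\int_0^{f_i}h(u)\exp(\zeta u)\,du,\qquad Q=\int_0^1h(u)^2\exp(\zeta u)\,du.$$
Then $(\Pi y)_m=Q$. By Cauchy–Schwarz and convexity of the exponential,
$$(y_i-y_j)^2\le|I_{ij}|\,\frac{v_i+v_j}2\int_{I_{ij}}h(u)^2\exp(\zeta u)\,du .$$
With (9), this gives $y^\top L_vy\le Q/(2R)$. Since $(\Pi y)_m^2\le T(v)_m\,y^\top L_vy$, we obtain $T(v)_m\ge2RQ$.

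There are two cases.

- If $f_m\le3/4$, then $v_m\le N^6$. Since $|h|\ge1/N$ on $(0,1)$, we have $Q\ge(N^8-1)/(N^2\zeta)\ge v_m/(2\zeta)$.
- If $f_m>3/4$, then $h\ge1/2$ on $(1/2,f_m)$. Hence $Q\ge(1-N^{-2})v_m/(4\zeta)\ge2v_m/(9\zeta)$.

In both cases $T(v)_m\ge Rv_m/(18\ln N)$. Applying (4) completes the proof. ∎

## Appendix D: Proof of Theorem 3

Join two cliques of $n=N/2$ nodes by one bridge with $p_{ij}=\varepsilon$. All other links have $p_{ij}=p=(1-2\varepsilon)/(2n(n-1))$. The vector equal to $\pm1$ on the two cliques shows that $N\lambda/2\le2\varepsilon$. It therefore suffices to attain rate $2(1-\alpha)\varepsilon$.

Call a state *flat* if it is constant on each clique. First use $\mu=1$ until the state is flat. Then repeat the following round.

1. Use $\mu=n$ until an exchange on the bridge has occurred.
2. Use a small stepsize $\eta\in(0,1)$ for $k_0$ slots.
3. Use $\mu=1$ until the state is flat.

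This is a common rule. Let $d$ and $d'$ be the differences between the cliques before and after a round.

In phase 1, only the bridge exchange changes the state. It makes the mean of the sender's clique equal to the value of the other clique, which we take to be zero. The range of the drifts is then $n|d|$. Phases 2 and 3 never increase the range.

To choose $\eta$ and $k_0$, consider phase 2 with $\varepsilon=0$. On the sender's clique, let $Q$ be the sum of squared drifts and $D$ the sum of squared deviations from the current mean. Initially $Q=D=n(n-1)d^2$. By (1), their expected increments are
$$-2\eta(1-\eta)pnD\qquad\text{and}\qquad-2\eta(1-\eta+\eta/n)pnD.$$
Hence $\mathrm ED\to0$ and
$$\mathrm EQ\to n(n-1)d^2\,\frac{\eta/n}{1-\eta+\eta/n}.$$
The squared range is at most $4Q$. So we can fix $\eta$ and $k_0$ such that its expectation after phase 2 is at most $\alpha d^2/4$. This expectation is $d^2$ times a polynomial in $\varepsilon$. It is therefore at most $\alpha d^2/3$ for all small $\varepsilon>0$.

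Let $\theta=1/(1-2(1-\alpha)\varepsilon)$, and let $\tau=\tau_1+k_0+\tau_3$ be the length of the round. The duration $\tau_1$ is geometric with parameter $2\varepsilon$ and independent of the rest of the round. Thus $\mathrm E\,\theta^{\tau_1}=1/\alpha$.

In phase 3, a fixed sequence of $N-2$ exchanges inside the cliques makes any state flat. So $\tau_3$ has a geometric tail, uniformly in the state and in $\varepsilon\le1/4$. Consequently the conditional expectation of $\theta^{k_0+\tau_3}$, given the state entering phase 3, tends to one uniformly as $\varepsilon\to0$. For small $\varepsilon$,
$$\mathrm E\,[\theta^\tau d'^2]\le d^2/2,\qquad\mathrm E\,\theta^\tau\le2/\alpha.$$

Within a round the squared range is at most $n^2d^2$, and $\sum_{k<\tau}\theta^k\le\theta^\tau/(\theta-1)$. Summing over the initial phase and the rounds gives $\sum_k\theta^k\,\mathrm E\|\beta[k]\|^2<\infty$. Hence $\rho\ge1-1/\theta=2(1-\alpha)\varepsilon$. ∎

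## Appendix E: Proof of Theorem 4

A long step either adds variance to the slow modes or makes the state rougher. We construct a potential that charges for both effects.

Put
$$g=\sqrt{\kappa N\lambda},\quad\ell=\ln(16\kappa),\quad a=4096,\quad\varepsilon=ag^2,\quad q=2-\varepsilon .$$
Since $\ell\le5\ln\kappa$ and $\lambda\le2\gamma_0$, it suffices to prove $\rho=O(\kappa\ell\lambda)$. All implied constants are absolute.

Fix two nodes with different initial drifts. In each slot, the probability that one of them sends is at most $4/N$, so $\rho\le4/N$. This settles the case in which $g^2\ell$ exceeds any fixed positive constant. We may therefore assume
$$\varepsilon\ell\le1/160,\qquad ag\le1/100.\tag{10}$$

**Step 1: An elementary inequality.** Let $o$ be a unit vector, let $u$ be any vector, and put $t=\|u\|$. If $h\ge0$ and $2|y|+h\le1/8$, then
$$(1+y)\|o+u\|^q\ge1+q\,o^\top u+y+ht-16y^2-4h^2.\tag{11}$$
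Indeed, $3/2\le q\le2$, so on the segment from $o$ to $o+u$ the Hessian of $\|\cdot\|^q$ is at least $\frac34(1+t)^{-1/2}I$. A singularity at the origin is integrable. Hence
$$\|o+u\|^q-1-q\,o^\top u\ge\tfrac14\min(t,t^2).$$
The left side of (11) is thus at least $1+q\,o^\top u+y-2|y|t+\frac18\min(t,t^2)$. Finally, $\frac18\min(t,t^2)\ge\nu t-2\nu^2$ for $0\le\nu\le1/8$. Taking $\nu=2|y|+h$ proves (11).

**Step 2: The potential.** Define
$$m=Z^\top x,\qquad S_i=\sum_jp_{ij}|x_i-x_j|,\qquad S=\tfrac12\sum_iS_i,\qquad U=\|m\|^qS^\varepsilon .$$
In every state,
$$\lambda\|m\|\le\|Z^\top Lx\|=\Big\|\sum_{i\sim j}p_{ij}(z_i-z_j)(x_i-x_j)\Big\|\le gS.\tag{12}$$

Fix a state with $m\ne0$ and a real $\mu$. Put $o=m/\|m\|$ and $H=gS/(\lambda\|m\|)\ge1$. For the random ordered pair $(i,j)$, let $\delta=\mu(x_j-x_i)$ and
$$u=\frac{\delta z_i}{\|m\|},\qquad t=\|u\|,\qquad s=\frac{r_i|\delta|}S,\qquad b=\frac{S_i}S\le1,\qquad\sigma=\frac{S'}S,$$
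where primes denote updated values. Then $U'/U=\sigma^\varepsilon\|o+u\|^q$.

Because $\mu$ does not depend on the pair, $\mathrm E\,u=-\mu Z^\top Lx/\|m\|$. Also $\mathrm E\,b=\sum_ir_iS_i/S$. Therefore
$$|\mathrm E\,o^\top u|\le4\lambda|\mu|,\qquad\mathrm E\,s=|\mu|\,\mathrm E\,b,\qquad\frac1N\le\mathrm E\,b\le\frac4N.\tag{13}$$
We have $S'-S=S_i'-S_i$ and $S_i'\ge\big|r_i|\delta|-S_i\big|$. Together with (12) in the new state, this gives
$$\sigma\ge1-b+|s-b|,\qquad\sigma\ge\|o+u\|/H.\tag{14}$$
From $\|z_i\|\ge1$, $r_i\le2/N$ and $\kappa\ge2$,
$$t\ge\frac{gHs}{2\kappa},\qquad8N\lambda s\le\min(4g^2s,\,16gt).\tag{15}$$

**Step 3: A bound for each pair.** We claim that, for an absolute constant $C_1$,
$$U'/U\ge1+q\,o^\top u+8N\lambda s-C_1\varepsilon\ell\,b.\tag{16}$$
Assumption (10) ensures that every use of (11) below is admissible.

*Case $\sigma\ge1/2$.* Write $\bar s=\min(s,1)$. Then
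$$\ln\sigma\ge\bar s/2-5b.$$
For $b\le1/4$, this follows from $\sigma\ge1+s-2b\ge(1+s)(1-2b)$. For $b>1/4$, the right side is below $-\ln2$.

Thus $\sigma^\varepsilon\ge1+y$ with $y=\varepsilon(\bar s/2-5b)$. Since $16|y|\le80\varepsilon\le1/2$,
$$y-16y^2\ge y-|y|/2\ge\varepsilon\bar s/4-8\varepsilon b.$$
If $s\le1$, apply (11) with $h=0$ and use $\varepsilon s/4\ge4g^2s$. If $s>1$, apply it with $h=16g$ and use $4h^2=\varepsilon/4$. In either case, (15) gives (16).

*Case $\sigma<1/2$.* By (14), $b>1/2$ and $1/2<s<3/2$. So $8N\lambda s\le\varepsilon$, and it suffices to prove
$$U'/U\ge1+q\,o^\top u-O(\varepsilon\ell).$$
If $\|o+u\|\le1/3$, then $o^\top u\le-2/3$. Hence $1+q\,o^\top u\le0$, and the bound holds.

Otherwise $\|o+u\|\ge\max(1/3,\,t-1)\ge\max(1,t)/4$. By (15), $H\le4\kappa t/g$. With $\bar t=\min(t,1)$, (14) now gives
$$\sigma\ge\frac{g}{16\kappa\bar t},\qquad\text{so}\qquad\ln\sigma\ge-\ell-\bar t/g .$$
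Apply (11) with $y=-\varepsilon\ell-ag\bar t$ and $h=ag$. We have $\sigma^\varepsilon\ge1+y$ and $y+ht\ge-\varepsilon\ell$, while
$$16y^2+4h^2\le32(\varepsilon\ell)^2+36a\varepsilon=O(\varepsilon\ell).$$
This proves (16).

**Step 4: Averaging.** By (13), $q\,\mathrm E\,o^\top u\ge-8\lambda|\mu|$ and $8N\lambda\,\mathrm E\,s\ge8\lambda|\mu|$. These two terms of (16) therefore have a nonnegative expected sum. For every real $\mu$,
$$\mathrm E\,U'\ge(1-4C_1\varepsilon\ell/N)\,U=(1-4aC_1\kappa\ell\lambda)\,U .$$
This also holds when $m=0$, since then $U=0$.

If the factor on the right is not positive, the theorem follows from $\rho\le1$. Otherwise we iterate. We have $U[0]>0$ by (12), and $U$ is at most a network-dependent constant times $\|\beta\|^2$. Hence $\rho\le4aC_1\kappa\ell\lambda$. ∎

## References

[1] D. R. Brown III, A. G. Klein and R. Wang, "Non-hierarchical clock synchronization for wireless sensor networks," arXiv:1212.1216, 2012.

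[2] D. R. Brown III, A. G. Klein and R. Wang, "Monotonic mean-squared convergence conditions for random pairwise consensus synchronization in wireless networks," *IEEE Trans. Signal Process.*, 2015.

[3] F. Fagnani and S. Zampieri, "Asymmetric randomized gossip algorithms for consensus," *Proc. IFAC World Congress*, 2008.

[4] S. Boyd, A. Ghosh, B. Prabhakar and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, 2006.

[5] B. Can, S. Soori, N. S. Aybat, M. Mehri Dehnavi and M. Gürbüzbalaban, "Randomized gossiping with effective resistance weights: Performance guarantees and applications," arXiv:1907.13110.

[6] D. Jakovetić, J. Xavier and J. M. F. Moura, "Weight optimization for consensus algorithms with correlated switching topology," arXiv:0906.3736.

[7] H. Hendrikx, F. Bach and L. Massoulié, "Accelerated decentralized optimization with local updates for smooth and strongly convex objectives," arXiv:1810.02660.

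[8] D. Young, "On Richardson's method for solving linear systems with positive definite matrices," *J. Math. and Physics*, 1953.

[9] J. M. Altschuler and P. A. Parrilo, "Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule," *J. ACM*, 2025.

[10] J. Ma and Y. Chen, "A lower bound for stepsize-based acceleration of gradient descent," arXiv:2608.10418, 2026.

[11] H. Narayanan, "Distributed averaging in the presence of a sparse cut," arXiv:0803.3642, 2008.

[12] M. Athans, R. Ku and S. B. Gershwin, "The uncertainty threshold principle: Some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Autom. Control*, 1977.

[13] B. Lemmens and R. Nussbaum, *Nonlinear Perron–Frobenius Theory*. Cambridge University Press, 2012.

[14] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.
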